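# Escape driven by Gaussian noise with long-time tails: the boundary shift and its breakdown at $t^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast, exponentially correlated noise acts on a threshold system like white noise with a displaced threshold and reset. We determine how far this rule extends and what replaces it. The setting is stationary Gaussian noise with a bounded spectrum, a smooth Lipschitz force that may depend on time, and smooth statistics of the escape times in a finite window. Let $k^2$ be the ratio of the time scales of noise and system. If correlations decay faster than $t^{-3/2}$, in the sense of an optimal integral condition, the rule holds with a displacement $k\ell$ that depends only on the spectrum. For a $t^{-3/2}$ tail, as in hydrodynamic Brownian motion, the displacement is an explicit multiple of $k\ln(1/k)$. For slower integrable power laws we compute the leading correction and prove that no displacement determined by the noise reproduces it. In the first two regimes we also obtain the stationary rate of the leaky integrate-and-fire neuron.

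## I. Introduction

Since Kramers [1], noise-activated escape has mostly been computed for white noise. Real fluctuations have a correlation time $\tau_s$. If escape means reaching a threshold, their color matters already at order $k=\sqrt{\tau_s/\tau}$, where $\tau$ is the time scale of the system. Doering *et al.* [2] and Kłosek and Hagan [3] traced this to a boundary layer. Brunel and Sergi [4] and Fourcaud and Brunel [5] carried the analysis over to neurons. Schuecker, Diesmann and Helias [6] condensed it into a rule for time-dependent problems: solve the white-noise problem, with threshold and reset both moved by $k|\zeta(1/2)|/\sqrt2$. An integral equation for the stationary rate confirms the constant numerically [7].

These derivations concern Ornstein–Uhlenbeck noise and start from a Fokker–Planck equation in an enlarged state space. Many fluctuations have power-law tails instead. The velocity correlation of a particle in a fluid decays as $t^{-3/2}$ [8, 9], and so does the response of a diffusive cable without leak. There is then no finite-dimensional Fokker–Planck equation, and it is unclear whether the effect of color remains confined to the boundary. Existing approaches to such noise include formal expansions in the amplitude of a weak colored component [10] and the limit of high barriers [11].

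We determine the leading correction for Gaussian noise whose correlation function has integral one and tail $C(t)\propto|t|^{-1-\beta}$, for every $\beta>0$. For $\beta\le1/2$ its spectrum is $S(\omega)\simeq1-a|\omega|^\beta$ near zero. For smooth Lipschitz forces and smooth statistics of the escape times in a finite window, the result is as follows.

| Tail | Leading effect of color |
|---|---|
| $\beta>1/2$ | threshold and reset displaced by $k\ell$ |
| $\beta=1/2$ | threshold and reset displaced by $(2a/\pi)\,k\ln(1/k)$ |
| $0<\beta<1/2$ | a correction of order $k^{2\beta}$, not given by any displacement that depends only on the noise |

Identifying a displacement with a mean overshoot is an idea of Siegmund [12], which Gobet and Menozzi [13] developed for discretely monitored diffusions. We borrow their expansion of the backward equation at the boundary. We also use the familiar splitting of an integrated noise into a martingale and a stationary remainder [14]. The new difficulty is that the noise has infinite memory and may have no causal representation at all, as when it is band-limited.

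Section II proves a quantitative reduction for any spectrum that is close to that of a filter with finite memory. Section III derives the three regimes from it and shows that they are sharply delimited. Section IV treats the leaky integrate-and-fire (LIF) neuron.

## II. Reduction to white noise

### A. Setting

We work with the time integral of the noise. We say that $X$ *has spectrum* $\Sigma$ if it is a continuous centered Gaussian process with stationary increments, $X_0=0$, and
$$
EX_t^2=\int\frac{|e^{i\omega t}-1|^2}{\omega^2}\,\Sigma(\omega)\,\frac{d\omega}{2\pi}.
$$
Brownian motion $B$ has spectrum $1$. We fix a bounded even function $S\ge0$ with $S(\omega)\to1$ as $\omega\to0$, and let $X^k$ have spectrum $S(k^2\omega)$.

The system is
$$
y_t=y_0+\int_0^tf(y_s,s)\,ds+X_t-\Delta N_t,\qquad y_0<\theta. \tag{1}
$$
Here $N_t$ counts the times $t_1<t_2<\dots$, called spikes, at which $y$ reaches the threshold $\theta$ and is reset to $R=\theta-\Delta<\theta$. The force $f$ is smooth, and $\partial_yf$ and all its derivatives are bounded on bounded time intervals. With $\mathcal N(x)=\#\{n\ge0:\theta+n\Delta\le x\}$ we have
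$$
N_t=\mathcal N\big(\max_{s\le t}(y_s+\Delta N_s)\big).
$$
Gronwall's inequality for $y+\Delta N$ therefore gives $N_T\le c(1+\sup_{t\le T}|X_t|)$.

An *observable* is a quantity
$$
\Phi(X)=F\Big(\sum_n\varphi_n(t_n)\Big). \tag{2}
$$
The vector-valued functions $\varphi_n$ vanish for $t\ge T$, and they and each of their derivatives are bounded uniformly in $n$. The function $F$ is smooth, with bounded derivatives of every positive order. This includes smooth averages of the first-passage density and of the time-dependent rate, as well as the characteristic functional of the spike train.

Let $U(d)$ be the mean of $\Phi$ for white noise, threshold $\theta+d$ and reset $R+d$. We also need the deficit of the expected maximum,
$$
D(X)=1-E\max_{0\le t\le\mathbf e}X_t, \tag{3}
$$
where $\mathbf e$ is an independent exponential time of mean $2$. Note that $D(B)=0$. Constants $c$ may change from line to line and are uniform for $y_0$ in compact subsets of $(-\infty,\theta)$.

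### B. Filters of finite memory

Let $\Lambda$ be large and $M$ fixed. Consider a kernel $g$ supported in $[0,\delta]$ and a number $\sigma$ such that
$$
\delta\le e^{-\sqrt\Lambda},\quad e^{-2\Lambda}\le\sigma\le M\sqrt\delta,\quad \|g\|_2\le\sigma,\quad\|g(\cdot+v)-g\|_2^2\le M|v|. \tag{4}
$$
For a two-sided Brownian motion $B$, whose increments generate the filtration $\mathcal F_t$, put
$$
Z_t=\int_{t-\delta}^tg(t-s)\,dB_s,\qquad X^g_t=B_t-Z_t+Z_0 .
$$
The process $X^g$ has spectrum $|1-i\omega\hat g|^2$, where $\hat g(\omega)=\int e^{-i\omega s}g(s)ds$. We introduce two small lengths,
$$
b=\sigma\Lambda,\qquad\rho=\sqrt\delta\,\Lambda^2 .
$$

We repeatedly use a standard Gaussian bound. Let $\Xi$ be a continuous centered Gaussian process on an interval of length at most $e^{5\Lambda}$. Suppose that $E\Xi_t^2\le v^2$ with $v\ge e^{-4\Lambda}$, and that $E(\Xi_t-\Xi_s)^2\le c|t-s|$. Chaining on intervals of length $v^2$ and a union bound give
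$$
P(\sup|\Xi|>xv)\le\exp(c\Lambda-x^2/8). \tag{5}
$$
Let $\mathcal G$ be the event that, for all $0\le t\le e^{5\Lambda}$,
$$
|Z_t|\le b/2,\qquad\sup_{0\le s\le\delta}|B_{t+s}-B_t|\le\sqrt\delta\Lambda,\qquad\sup_{0\le s\le1}|B_{t+s}-B_t|\le\Lambda .
$$
Its complement has probability at most $e^{-\Lambda^2/c}$. By the Cauchy–Schwarz inequality, the complement contributes less than the stated errors to all expectations below.

We next define a firing rule for a path $W$ that starts at $0$. Let $\bar Z_t[W]$ be $\int_0^tg(t-s)dW_s$, truncated to $[-b,b]$, and set
$$
\tau_*=\inf\{t:W_t-\bar Z_t[W]=\rho\},\qquad z=W_{\tau_*}-\rho .
$$
The overshoot satisfies $|z|\le b$. If $H_x$ denotes the time at which $W$ first reaches $x$, then $H_{\rho-b}\le\tau_*\le H_{\rho+b}$. We define
$$
d=Ez\quad\text{for }W\text{ a standard Brownian motion}. \tag{6}
$$
The mean overshoot is insensitive both to a drift and to the time of firing.

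**Lemma 1.** *Let $s$ be a stopping time and $W_t=B_{s+t}-B_s+\int_s^{s+t}\phi_u\,du$, with $\phi$ adapted and $|\phi|\le\Lambda^2$. Let $J$ be an $\mathcal F_s$-measurable function with $|J|+|J'|\le c$. On $\{s<\infty\}$,*
$$
E\big[(z-d)J(s+\tau_*);\,\tau_*<\infty\mid\mathcal F_s\big]=O(b\rho\Lambda^4).
$$

*Proof.* Condition on $\mathcal F_s$. Let $Q$ be the Girsanov measure under which $W$ is Brownian on $[0,1]$, and let $H=H_{\rho+b}\wedge1$. Since $Q(H>t)\le c\rho/\sqrt t$, we have $E_QH\le c\rho$ and $E_Q\sqrt H\le c\rho\Lambda$. The total variation distance between $P$ and $Q$ on $\mathcal F_{s+H}$ is thus at most
$$
E_Q\Big|\ln\frac{dP}{dQ}\Big|\le c\Lambda^2E_Q\sqrt H+\Lambda^4E_QH\le c\rho\Lambda^4,
$$
by the Burkholder–Davis–Gundy inequality. In particular $P(\tau_*\ge1)\le c\rho\Lambda^4$.

The quantity to be averaged is $O(b)$. Within the stated error we may therefore restrict to $\tau_*<1$ and replace $P$ by $Q$. Replacing $J(s+\tau_*)$ by $J(s)$ costs $cbE_QH$. Finally, $E_Q[z-d;\tau_*<1]=O(b\rho)$ by (6). ∎

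**Lemma 2.** $D(X^g)=d+O(b\rho)$.

*Proof.* For Brownian $W$, optional stopping gives $Ee^{\rho+z-\tau_*/2}=1$. Hence
$$
e^{-\rho-d}=Ee^{-\tau_*/2}+E\big[(z-d)(e^{-\tau_*/2}-1)\big]+O(b^2)=Ee^{-\tau_*/2}+O(b\rho).
$$
Put $m=\max_{t\le\mathbf e}(B_t-Z_t)$, so that $D(X^g)=1-Em$. We compute $Em$ by integrating over levels $x$.

Let $x>\rho$. On $\mathcal G$, the process $B-Z$ first reaches $x$ exactly when the rule fires, if the rule is started at the time $B$ hits $x-\rho$. Indeed, neither event can occur until $\delta$ after that time, and from then on $\bar Z[W]$ coincides with $Z$. The level $x$ therefore contributes $e^{-(x-\rho)}Ee^{-\tau_*/2}=e^{-x-d}(1+O(b\rho))$.

On $\mathcal G$ we also have $|m-\max B|\le b$. Thus each level $0\le x\le\rho$ contributes $e^{-x-d}+O(b)$, and the negative part of $m$ has mean $O(b^2)$. In total, $Em=1-d+O(b\rho)$. ∎

### C. Two comparison systems

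The true noise will be $X^g+r$, where $r$ is small but depends on the future of $B$. We enclose the system it drives between two adapted systems. These are coupled to each other, as in Müller's comparison method for non-monotone differential equations [15].

Let $\epsilon$ be small, with $\epsilon\ge b\rho\Lambda^4=\sigma\sqrt\delta\Lambda^7$. Define
$$
dY^\pm=f^\pm_t\,dt+dB-\Delta\,dN^\pm,\qquad f_t^\pm=f(Y_t^\pm-Z_t,t)\pm\gamma_t,\qquad\gamma_t=K\big(2\epsilon+\Delta|N_t^+-N^-_t|\big),
$$
where $K>0$ bounds $|\partial_yf|$ up to time $T'=T+1$. The drifts $f^\pm_t$ are truncated to $[-\Lambda^2,\Lambda^2]$. Both systems start at $y_0+Z_0$, with $Z_0$ truncated to $[-b,b]$.

After its $(n-1)$th spike, $Y^\pm$ runs until the time $s_n$ at which it reaches $\theta\mp2\epsilon-\rho$. It then fires by applying the rule $\tau_*$ to its own subsequent increments. The $n$th spike thus occurs at height $\theta\mp2\epsilon+z_n$, with $|z_n|\le b$.

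As for (1), Gronwall's inequality gives
$$
\sup_{t\le T'}\big(|Y_t^\pm|+N_t^\pm\big)\le c\Big(1+\sup_{t\le T'}|B_t|+\sup_{t\le T'}|Z_t|\Big).
$$
All moments of the left side are therefore bounded. On $\mathcal G$ the drifts are $O(\Lambda)$, so their truncation is inactive.

**Lemma 3.** *On $\mathcal G$, for every continuous $r$ with $r_0=0$ and $|r|\le\epsilon$, the count $N$ driven by $X^g+r$ satisfies $N^-\le N\le N^+$ up to time $T'$.*

*Proof.* Put
$$
v=y+\Delta N-r,\qquad v^\pm=Y^\pm+\Delta N^\pm-Z,\qquad r_t^\pm=\pm2\epsilon-\int_0^tg(t-s)f_s^\pm ds .
$$
The last integral is bounded by $\sigma\sqrt\delta\Lambda^2\le\min(\epsilon,b/2)$, so $r^-\le r\le r^+$.

Between the previous spike and time $s_n+\delta$, the rule cannot fire and $Y^\pm-Z+r^\pm$ stays below $\theta$. After $s_n+\delta$, the quantity $\bar Z[W]$ equals $Z$ plus the integral above. Consequently
$$
N_t=\mathcal N\big(\max_{s\le t}(v_s+r_s)\big),\qquad N^\pm_t=\mathcal N\big(\max_{s\le t}(v^\pm_s+r^\pm_s)\big). \tag{7}
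$$
As long as $v^-\le v\le v^+$, it follows that $N^-\le N\le N^+$.

The three functions $v,v^\pm$ start at $y_0$ and contain the same noise $X^g$. Suppose the ordering holds up to a time at which $v^+=v$. The right derivative of $v^+-v$ there is
$$
f(v-\Delta N^+,t)+\gamma_t-f(v+r-\Delta N,t)\ge K\epsilon>0 .
$$
The same holds for $v-v^-$. Hence the ordering is never lost. ∎

### D. Effective boundaries

Consider the white-noise system with boundaries $\theta_d=\theta+d$ and $R_d=R+d$. Let $u_n(y,t,A)$ be the conditional mean of $\Phi$, given the position $y$ at time $t$, the number $n$ of spikes so far, and the current value $A$ of the sum in (2). With $\mathcal L=\partial_t+f\partial_y+\frac12\partial_y^2$,
$$
\mathcal Lu_n=0,\qquad u_{n-1}(\theta_d,t,A)=u_n(R_d,t,A+\varphi_n(t)),\qquad u_n=F(A)\ \text{ for }t\ge T. \tag{8}
$$
By Appendix A, $\partial_yu_n$ is bounded and the other derivatives grow at most polynomially in $y$. We continue $u_n$ beyond $\theta_d$ by its Taylor polynomial of degree four in $y$. Then $\mathcal Lu_n=O((y-\theta_d)_+^2)$ for $y\le\theta_d+1$.

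**Lemma 4.** *The observables $\Phi^\pm$ of the comparison systems satisfy*
$$
E\Phi^\pm=U(d)+O(\epsilon),\qquad E\int_0^T|N_t^+-N_t^-|\,dt=O(\epsilon).
$$

*Proof.* Apply Itô's formula on $[0,T]$ to $u_{N_t}(Y_t,t,A_t)$, omitting the sign $\pm$ on the processes. There are four contributions.

*Initial value.* The shift of $Y_0$ is centered and bounded by $b$. The initial mean is therefore $U(d)+O(b^2)$.

*Continuation.* Since $Y-\theta_d\le2\epsilon+2b$, the term $\mathcal Lu$ is $O(\epsilon^2+b^2)=O(\epsilon)$.

*Drift.* On $\mathcal G$,
$$
f_t^\pm-f(Y_t,t)=\pm\gamma_t-Z_t\,\partial_yf(Y_t,t)+O(Z_t^2).
$$
In the product $Z_t\,\partial_yf\,\partial_yu$, replace $(Y,N,A)$ by its value at time $t-\delta$. The result has mean zero by independence. If there is no spike in $[t-\delta,t]$, the replacement costs $O(\sigma\sqrt\delta)$ in the mean. The remaining times, together with $[0,\delta]$, have total length at most $\delta(N_T+1)$ and cost $O(b\delta)$.

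*Spikes.* By (8), the $n$th spike changes $u$ by
$$
(z_n-d\mp2\epsilon)J_n(t_n)+O(\epsilon^2+b^2),
$$
where
$$
J_n(t)=\partial_yu_n(R_d,t,A_{s_n}+\varphi_n(t))-\partial_yu_{n-1}(\theta_d,t,A_{s_n}).
$$
This function is $\mathcal F_{s_n}$-measurable, bounded and Lipschitz, and it vanishes for $t\ge T$. Lemma 1 applies at each $s_n\le T$. There are at most $N_T+1$ such times, so the spikes contribute $O(\epsilon)$.

Altogether,
$$
E\Phi^\pm=U(d)\pm K\Delta\,E\int_0^T|N_t^+-N_t^-|\,\partial_yu\,dt+O(\epsilon). \tag{9}
$$

To bound the integral, apply (9) with horizon $T'$ to the particular observable
$$
\sum_n\varphi(t_n)=\int_0^{T'}|\varphi'(t)|N_t\,dt,\qquad\varphi(t)=(T'-t)_+^m,
$$
with $m$ large. For it, Appendix A gives $|\partial_yu|\le c\,m^{-1/2}|\varphi'(t)|+c_m\epsilon$ along the paths, with $c$ independent of $m$. Set
$$
I=E\int_0^{T'}|\varphi'|\,|N^+-N^-|\,dt .
$$
Since $N^-\le N^+$ on $\mathcal G$, subtracting the two versions of (9) yields $I\le c\,m^{-1/2}I+c_m\epsilon$. For large fixed $m$ this means $I=O(\epsilon)$. As $|\varphi'|\ge1$ on $[0,T]$, the second claim follows. The first then follows from (9). ∎

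The same use of Itô's formula, for the white-noise system with another small displacement $d'$, shows that $|U(d')-U(d)|\le c|d'-d|$.

The observables of two spike trains $N,N'$ differ by at most
$$
c\sum_n|t_n\wedge T-t'_n\wedge T|=c\int_0^T|N_t-N'_t|\,dt .
$$
Define $\Gamma_\epsilon(X)=\sup|\Phi(X+r)-\Phi(X)|$, where the supremum runs over continuous $r$ with $r_0=0$ and $|r|\le\epsilon$. Lemmas 3 and 4 give
$$
E\Phi(X^g)=U(d)+O(\epsilon),\qquad E\,\Gamma_\epsilon(X^g)=O(\epsilon). \tag{10}
$$
We can now pass to a general spectrum.

**Proposition.** *Let $g$ satisfy (4) and let $X$ have spectrum $\Sigma\le M$. Put*
$$
\eta^2=\int\big(\sqrt\Sigma-|1-i\omega\hat g|\big)^2\frac{d\omega}{1+\omega^2},\qquad\epsilon=\eta\sqrt\Lambda+\sigma\sqrt\delta\,\Lambda^7 .
$$
*If $\Lambda$ is large and $\epsilon$ is small, then $E\Phi(X)=U(d)+O(\epsilon)$ and $D(X)=d+O(\epsilon)$.*

*Proof.* Construct $X$ from $B$ by the filter that has modulus $\sqrt\Sigma$ and the phase of $1-i\omega\hat g$. Then $r=X-X^g$ has spectrum $(\sqrt\Sigma-|1-i\omega\hat g|)^2$. Hence $Er_t^2\le c(1+t^2)\eta^2$. Also $E(r_t-r_s)^2\le c|t-s|$, because this holds for both $X$ and $X^g$.

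By (5), $\sup_{t\le T}|r_t|\le c\epsilon$ outside an event of probability $e^{-10\Lambda}$. That event contributes $O(e^{-5\Lambda})=O(\epsilon)$, so the first claim follows from (10) with $c\epsilon$ in place of $\epsilon$.

Stationarity of the increments and (5) give $E\sup_{t\le n}|r_t|\le cn\epsilon$ for integers $n\ge1$. The second claim now follows from Lemma 2. ∎

## III. Long-time tails

### A. Decay faster than $t^{-3/2}$

Let $S$ be the Fourier transform of a finite signed measure $C$, the correlation function, so that white components are allowed. We assume
$$
\int_{|t|>s}|C|(dt)\le\frac{w(s)}{\sqrt s}\quad(s\ge1),\qquad w\text{ nonincreasing},\qquad\int_1^\infty w(s)\,\frac{ds}s<\infty. \tag{11}
$$

**Theorem 1.** *Under (11), the limit $\ell=\lim_{k\to0}D(X^k)/k$ exists and is finite. For every system (1) and observable (2),*
$$
E\Phi(X^k)=U(k\ell)+o(k).
$$
*If $w$ decays like a power, the error is $O(k^{1+\alpha})$ for some $\alpha>0$.*

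*Proof.* Define a real function $G$ by $1-i\omega\hat G=\sqrt S$. Appendix B shows that $G\in L^2$ and
$$
\int_{|s|>L}G^2\,ds\le c\Big(L^{-1/2}+\int_{\sqrt L}^\infty w(s)^2\frac{ds}s\Big). \tag{12}
$$
Since $|\hat G|\le c/|\omega|$, we also have $\|G(\cdot+v)-G\|_2^2\le c|v|$. Let $G_L$ be $G$ times the piecewise linear cutoff that equals $1$ on $[-L,L]$ and vanishes outside $[-2L,2L]$.

For $2^j\le\ln(1/k)\le2^{j+1}$, choose $\Lambda=2^j$, $L=e^{\Lambda/2}$ and
$$
g(k^2s)=G_L(s-2L)+1_{[0,2L]}(s).
$$
This kernel satisfies (4) with $\delta=4k^2L$, $\sigma=M\sqrt\delta$ and a fixed $M$. It describes the truncated filter followed by a delay, because
$$
1-i\omega\hat g(\omega)=e^{-2iLk^2\omega}\big(1-ik^2\omega\,\hat G_L(k^2\omega)\big).
$$
Plancherel's theorem gives $\eta\le ck\|G-G_L\|_2$. With $w_n=w(\exp2^n)$, it follows from (12) that
$$
\epsilon\le ck\,e_j,\qquad e_j=\exp(-2^j/9)+2^{j/2}\sum_{n\ge j-2}2^{n/2}w_n .
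$$
By (11) and Cauchy condensation, $\sum_n2^nw_n<\infty$. Therefore $\sum_je_j<\infty$.

By Brownian scaling, $d/k$ depends only on $j$. The Proposition thus shows that $D(X^k)/k$ varies by $O(e_j)$ on the $j$th range of $k$. Consecutive ranges share an endpoint, so the limit $\ell$ exists and $|d/k-\ell|\le c\sum_{i\ge j}e_i$. The Proposition and the Lipschitz continuity of $U$ give both error bounds. ∎

Adding an independent centered process increases an expected maximum, so $\ell$ is a nonincreasing functional of $S$. For $S=1/(1+\omega^2)$, it is the constant that boundary-layer theory evaluates as $|\zeta(1/2)|/\sqrt2$ [2, 3, 6].

### B. The critical tail

**Theorem 2.** *Let $S$ be bounded, with $S(\omega)=1-a|\omega|^{1/2}+o(|\omega|^{1/2})$ as $\omega\to0$ and $a\ne0$. For every system (1) and observable (2),*
$$
E\Phi(X^k)=U\Big(\frac{2a}\pi\,k\ln\frac1k\Big)+o\Big(k\ln\frac1k\Big).
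$$

*Proof.* Take $\Lambda=\ln(1/k)$, $\delta=e^{-\sqrt\Lambda}$, $\delta_0=k^2e^{\sqrt\Lambda}$ and
$$
g(s)=\frac{ak}{\sqrt{2\pi s}}\,1_{[\delta_0,\delta]}(s).
$$
Then $\|g\|_\infty\le c\sqrt\delta$ and $\|g(\cdot+v)-g\|_2^2\le4\|g\|_\infty^2|v|$. Conditions (4) hold with $\sigma=|a|k\sqrt\Lambda$, and $\sigma\sqrt\delta\Lambda^7=o(k)$.

We first estimate $\eta$. For $\omega>0$,
$$
i\omega\hat g(\omega)=\frac{iak\sqrt\omega}{\sqrt{2\pi}}\int_{\omega\delta_0}^{\omega\delta}x^{-1/2}e^{-ix}dx .
$$
The integral is bounded. It tends to $\sqrt\pi e^{-i\pi/4}$ uniformly on the band $e^{2\sqrt\Lambda}\le\omega\le k^{-2}e^{-2\sqrt\Lambda}$. On this band, both $|1-i\omega\hat g|$ and $\sqrt{S(k^2\omega)}$ equal $1-\frac12ak\sqrt\omega+o(k\sqrt\omega)$. Outside it, their difference is at most $c\min(k\sqrt\omega,1)$, because $|\omega\hat g|$ is also bounded by the total variation of $g$. Thus $\eta^2=o(k^2\Lambda)+O(k^2\sqrt\Lambda)$, and $\epsilon=o(k\Lambda)$.

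It remains to compute $d=E\bar Z_{\tau_*}[W]$. Outside an event of probability $O(\Lambda^{-3})$, the following hold:

- the interval $[H_{\rho-b},H_{\rho+b}]$ lies in $[\delta,1]$ and has length at most $b^2\Lambda^6$;
- the truncation in $\bar Z[W]$ is inactive on $[0,1]$;
- on every subinterval of $[0,1]$ of length $b^2\Lambda^6$, the oscillation of $\bar Z[W]$ is at most $\|g\|_\infty b\Lambda^4=o(k)$.

The first follows from the law of Brownian hitting times, and the other two from the chaining bound behind (5). We may therefore replace $\tau_*$ by $H_\rho$.

By Williams' time reversal [16], $\mathcal R_s=\rho-W_{H_\rho-s}$ is a three-dimensional Bessel process started at $0$ and run until its last visit to $\rho$. Outside the exceptional event, $\bar Z_{H_\rho}[W]=\int g\,d\mathcal R$. For the unstopped Bessel process this integral has $L^2$ norm at most $c\int\sqrt s\,|dg(s)|=O(k\Lambda)$. Since also $b=O(k\Lambda^{3/2})$, the exceptional event contributes $o(k)$. Using $E\mathcal R_s=2\sqrt{2s/\pi}$, we obtain
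$$
d=\int g(s)\sqrt{\frac2{\pi s}}\,ds+o(k)=\frac{ak}\pi\ln\frac\delta{\delta_0}+o(k)=\frac{2a}\pi k\Lambda\,(1+o(1)).
$$
The Proposition completes the proof. ∎

The displacement depends only on the amplitude of the tail. The short-time correlations, which determine the whole effect for exponentially correlated noise, drop out at leading order.

Hydrodynamic Brownian motion is exactly this case. In linear fluctuating hydrodynamics [9], the velocity of a free sphere is Gaussian with normalized spectrum $\mathrm{Re}\,(1+\sqrt{i\omega\tau_f}+i\omega\tau_p)^{-1}$. Here $\tau_f$ is the time vorticity needs to diffuse over one radius, and $\tau_p$ is the inertial time. Taking $\tau_s=\tau_f$ gives $a=1/\sqrt2$. Consider passage, on a time scale $\tau\to\infty$, through a plane that does not disturb the fluid. With diffusion constant $D_0$, the effective displacement of the plane is asymptotically
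$$
\frac1\pi\sqrt{D_0\tau_f}\,\ln\frac\tau{\tau_f},
$$
whatever the mass of the sphere.

### C. Decay slower than $t^{-3/2}$

Here the correction is governed by a response function of the white-noise system,
$$
\chi(\omega)=\tfrac12E\Big[\Phi(B)\Big(\Big|\int_0^Te^{i\omega t}dB_t\Big|^2-T\Big)\Big]. \tag{13}
$$
It is even, bounded and continuous. By the Cameron–Martin formula, $2\chi(\omega)$ is the sum of the second derivatives of $E\Phi$ with respect to the amplitudes of two added forces, $\cos\omega t$ and $\sin\omega t$.

**Theorem 3.** *Let $S$ be bounded, with $S(\omega)=1-a|\omega|^\beta+o(|\omega|^\beta)$ as $\omega\to0$, where $0<\beta<1/2$ and $a\ne0$. For every system (1) and observable (2),*
$$
E\Phi(X^k)=U(0)-a\,k^{2\beta}I_\beta+o(k^{2\beta}),\qquad I_\beta=\int|\omega|^\beta\chi(\omega)\frac{d\omega}{2\pi},
$$
*and the integral converges absolutely.*

*Proof.* Let $X^{(q)}$ have spectrum $1+q$, with $\|q\|_1$ small. On $L^2[0,T]$ its noise has covariance $1+\mathsf Q$. The eigenvalues $q_i$ of $\mathsf Q$ satisfy $\sum q_i^2\le c\|q\|_1^2$. In terms of the standard normal coordinates $\xi_i$ along the eigenfunctions, the law of $X^{(q)}$ has the density
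$$
p=\prod_i(1+q_i)^{-1/2}\exp\frac{q_i\xi_i^2}{2(1+q_i)},\qquad Ep^2=\prod_i(1-q_i^2)^{-1/2},
$$
with respect to Wiener measure.

The orthogonal projection of $p$ on polynomials of degree at most two is $1+\frac12\sum q_i(\xi_i^2-1)$. Its squared norm is $1+\frac12\sum q_i^2$, so the rest of $p$ has norm $O(\|q\|_1^2)$. Hence $\|p-1\|_2\le c\|q\|_1$ and
$$
E\Phi(X^{(q)})=U(0)+\int q\chi\,\frac{d\omega}{2\pi}+O(\|q\|_1^2). \tag{14}
$$

We now use Section II with $g=0$ and $\sigma=\sqrt\delta=e^{-2\Lambda}$, for which $d=0$. First let $\Lambda=\ln\Omega$, and let $q=\Omega^{-3}\operatorname{sgn}\chi$ on $\Omega\le|\omega|\le2\Omega$ and $q=0$ elsewhere. Then $\eta\le c\,\Omega^{-7/2}$ and $\|q\|_1^2\le4\Omega^{-4}$. Comparing (14) with the Proposition gives
$$
\int_{\Omega\le|\omega|\le2\Omega}|\chi|\,d\omega\le c\,\Omega^{-1/2}\sqrt{\ln\Omega}.
$$
This proves absolute convergence for $\beta<1/2$.

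Next let $\Lambda=\ln(1/k)$, $\Omega=\Lambda^{2/(1-2\beta)}$ and $q=(S(k^2\omega)-1)1_{|\omega|\le\Omega}$. Construct $X^k$ and $X^{(q)}$ from one Brownian motion, using the square roots of their spectra as filters. Since $|1-S(\omega)|\le c|\omega|^\beta$, their difference on $[0,T]$ has variance at most $ck^{4\beta}\Omega^{2\beta-1}=ck^{4\beta}\Lambda^{-2}$. By (5), it is bounded by $\epsilon=ck^{2\beta}\Lambda^{-1/2}$ outside an event of probability $k^{10}$.

The variable $\Gamma_\epsilon(B)$ has mean $O(\epsilon)$ by (10), and its third moment is bounded. Its $L^2$ norm is therefore $O(\epsilon^{1/4})$. It follows that
$$
|E\Phi(X^k)-E\Phi(X^{(q)})|\le E[p\,\Gamma_\epsilon(B)]+ck^5\le c\big(\epsilon+\|q\|_1\epsilon^{1/4}\big)=o(k^{2\beta}),
$$
because $\|q\|_1\le ck^{2\beta}\Omega^{1+\beta}$. Dominated convergence in (14) finishes the proof. ∎

### D. Limits of the boundary shift

**Theorem 4.** *Let $f=0$.*

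*(i) Under the hypotheses of Theorem 3, there is no function $d(k)\to0$ such that $E\Phi(X^k)=U(d(k))+o(k^{2\beta})$ for all $y_0,\theta,R$ and all observables.*

*(ii) If $C\ge0$ and $\int\sqrt{|t|}\,C(dt)=\infty$, there is an observable with*
$$
k^{-1}\sup_{\theta-2\Delta\le y_0\le\theta-\Delta}|E\Phi(X^k)-U(0)|\to\infty .
$$

*Proof.* Let $\Phi=\sum_n\varphi(t_n)$, with $\varphi$ nonincreasing and not identically zero. The reflection principle shows that $U$ is differentiable with $U'(0)<0$. Integrating $\Phi$ over $y_0\in[\theta-2\Delta,\theta-\Delta]$ gives
$$
\bar\Phi(X)=\int_0^T|\varphi'(t)|\,\big(\max_{s\le t}X_s-\Delta\big)_+dt,
$$
which is convex in the path $X$. We write $\bar U$ and $\bar\chi$ for the corresponding integrals of $U$ and $\chi$.

(i) Convexity gives $\bar\chi\ge0$. The function $E[\bar\Phi(B)\mid B_T=x]$ is convex, nonnegative and unbounded, hence not affine. Thus $\bar\chi(0)>0$, and $I_\beta>0$ for some $y_0$. For this system, Theorem 3 forces
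$$
d(k)\sim-a\,k^{2\beta}I_\beta/U'(0).
$$
Now dilate all lengths by $\lambda$ and the times in the observable by $\lambda^2$. The new system at $k$ is the old one at $k/\lambda$, and its white-noise mean is $U(d/\lambda)$. The required displacement is therefore multiplied by $\lambda^{1-2\beta}$. For $\lambda\ne1$ this is a contradiction.

(ii) Let $X^{[s]}_t=\frac12(B_t+B_{t-k^2s}-B_{-k^2s})$. Here $C$ is a probability measure. The mixture $\int X^{[s]}C(ds)$ has spectrum $\frac14(1+S)^2\ge S$, both evaluated at $k^2\omega$. In law it is thus $X^k$ plus an independent centered process. Two applications of Jensen's inequality give
$$
E\bar\Phi(B)-E\bar\Phi(X^k)\ge\int\big[E\bar\Phi(B)-E\bar\Phi(X^{[s]})\big]\,C(ds),
$$
and the integrand is nonnegative by convexity.

Theorem 1 applies to $X^{[s]}$, with the spectrum $\cos^2(\omega/2)$ and the parameter $k\sqrt{|s|}$. Call the resulting constant $\ell_2$. By Fatou's lemma, the lower limit of the left side divided by $k$ is at least
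$$
|\bar U'(0)|\,\ell_2\int\sqrt{|s|}\,C(ds).
$$

It remains to show that $\ell_2>0$. Consider the gap
$$
\max_{[0,t+1]}B-\max_{0\le v\le t}\tfrac12(B_v+B_{v+1}).
$$
Given the time of its maximum, the distance of $B$ below the maximum consists of two independent meanders [17]. A meander has a density with respect to the three-dimensional Bessel process, proportional to the reciprocal of the endpoint [18]. The $L^2$ norm of this density is finite and independent of the length.

For a two-sided Bessel process, $\inf_v(\mathcal R_v+\mathcal R_{v+1})>0$ almost surely, since $\mathcal R$ vanishes only at $0$ and tends to infinity. The mean gap is therefore bounded below by a positive constant, uniformly in $t$. Also $E\max_{[0,t+1]}B-E\max_{[0,t]}B\to0$. Taking $t=\mathbf e/k^2$ in the definition of $\ell_2$ gives $\ell_2>0$. ∎

Part (ii) shows that the integral condition in (11) is optimal. Suppose a nonincreasing $w$ violates it, and let $C_1$ be a symmetric probability measure with tail proportional to $w(s)/\sqrt s$. Then $C=\frac12(\delta_{t=0}+C_1)$ is a correlation function for which no displacement of order $k$ works uniformly in $y_0$.

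## IV. LIF neuron

In the dimensionless variables of [6], the LIF neuron is (1) with $f=-y$.

### A. Stationary firing rate

For white noise and displaced boundaries, the rate is given by Siegert's formula [19],
$$
\nu(d)^{-1}=\sqrt\pi\int_{R+d}^{\theta+d}e^{x^2}(1+\operatorname{erf}x)\,dx .
$$

**Theorem 5.** *For the LIF neuron, $\nu_k=\lim_{t\to\infty}EN_t/t$ exists. Under (11),*
$$
\nu_k=\nu(k\ell)+o(k).
$$
*Under the hypotheses of Theorem 2,*
$$
\nu_k=\nu\Big(\frac{2a}\pi k\ln\frac1k\Big)+o\Big(k\ln\frac1k\Big).
$$

*Proof.* We first reduce to a finite window. Let $\Xi_t=\int_0^te^{-(t-s)}dX_s$. Solving (1) from the last spike gives
$$
|y_t|\le c+2\sup_{s\le t}e^{-(t-s)}|\Xi_s|. \tag{15}
$$
Hence $\|y_t\|_2\le c$ and, by (1), $\|N_t\|_2\le c(1+t)$, uniformly in $k$.

For two solutions with the same noise, the variables $v=y+\Delta N$ satisfy
$$
v_t-v'_t=e^{-t}(v_0-v_0')+\Delta\int_0^te^{-(t-s)}(N_s-N'_s)\,ds. \tag{16}
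$$
Suppose $v_0\ge v_0'$. Then $v\ge v'$ up to and including the first time at which $N<N'$. Since $N_t=\mathcal N(\max_{s\le t}v_s)$, there is no such time. The same argument applies to $v'+n\Delta$ and $N'+n$, where $n=\lceil(v_0-v_0')/\Delta\rceil$. It follows that $|N-N'|\le1+|y_0-y_0'|/\Delta$.

The noise has stationary increments, so the mean count in any window of length $T$ is $EN_T+O(1)$. Thus $\nu_k$ exists and equals $EN_T/T+O(1/T)$.

It now suffices to show that $\nu_k=\nu(d)+O(\epsilon)$ in the setting of the Proposition. Take $T=e^{4\Lambda}$, and use the comparison systems with $\gamma=0$ and with $c\epsilon$ in place of $\epsilon$. The argument for (15) gives $|Y^\pm|\le c\Lambda$ on $\mathcal G$, so the truncation of the drift remains inactive up to time $T$.

Replace $r$ by $\tilde r_t=\int_0^te^{-(t-s)}dr_s$. Its variance is at most $c\eta^2$ at all times. By (5), $|\tilde r|\le c\epsilon$ on $[0,T]$ outside an event of probability $e^{-10\Lambda}$. The variables $y+\Delta N-\tilde r$ and $v^\pm$ all solve $dv=(-v+\Delta N)dt+dX^g$, each with its own count. Equations (7) and (16) then give $N^-\le N\le N^+$.

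Finally, repeat the Itô computation of Lemma 4 with $u_n=u(y)+n-\nu(d)t$, where
$$
u'(y)=\nu(d)\sqrt\pi\,e^{y^2}(1+\operatorname{erf}y).
$$
This function satisfies the differential equation and the boundary relation in (8). All derivatives of $u$ are bounded on $y\le\theta+1$. Each error is $O(\epsilon)$ per unit time or per spike, and the two ends of the window contribute $O(\Lambda)$. Therefore
$$
EN_T^\pm=\nu(d)T+O(\Lambda)+O(\epsilon)(T+EN_T^\pm).
$$
Since $\Lambda/T=O(\epsilon)$, the claim follows. The kernels chosen in Theorems 1 and 2 give the two formulas. ∎

### B. Linear response

Assume (11) with $w$ decaying like a power. Add a signal $h\psi(t)$ to the force, where $\psi$ is real and $\hat\psi$ is smooth with compact support. Let $\mathcal E(h)$ be the resulting difference $E\Phi(X^k)-U(k\ell)$.

The constants in Theorem 1 depend on the force only through its bounds. Hence $\mathcal E(h)=O(k^{1+\alpha})$ uniformly for $|h|\le1$. The Cameron–Martin norm of the signal is bounded for small $k$, because $S(k^2\omega)\to1$ on the support of $\hat\psi$. Every derivative of $\mathcal E$ is therefore bounded uniformly in $k$. The interpolation inequality
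$$
|\mathcal E'(0)|\le c_n\big(\|\mathcal E\|_\infty+\|\mathcal E\|_\infty^{1-1/n}\|\mathcal E^{(n)}\|_\infty^{1/n}\big),
$$
with $n$ large, gives $\mathcal E'(0)=O(k^{1+\alpha/2})$. For such noise, the displaced boundaries thus also give the linear response in a finite window correctly to first order in $k$.

## V. Discussion

The rule of [6] does not depend on a Markov description of the noise. What limits it is the tail of the correlations, and the proof of Theorem 2 shows why the exponent is $3/2$. A time $s$ before it fires, the system is typically a distance $\sqrt s$ below threshold. Memory at lag $s$ is therefore weighted by $\sqrt s$. If $\int\sqrt s\,C(s)\,ds$ converges, the effect is local. For a $t^{-3/2}$ tail, all scales between $\tau_s$ and $\tau$ contribute equally. For slower tails the longest scale dominates, and the correction depends on the system as a whole.

The results are restricted to Gaussian noise and to forces and observables that vary on the slow time scale. They do not describe the response at frequencies of order $1/\tau_s$. Apart from the stationary rate in Theorem 5, the limit $k\to0$ is taken in a fixed time window. The stationary rate for $\beta<1/2$ is not treated here.

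## Appendix A: The backward equation

In the white-noise system, the mean number of spikes before time $T$ is bounded uniformly in the starting point, because the first spike resets the system to $R_d$. Hence $u_n-F(A)$ and all its derivatives in $A$ are bounded, uniformly in $n$, $A$ and small $d$. By the strong Markov property they solve $\mathcal Lu=0$ in $y<\theta_d$. They vanish for $t\ge T$.

We use the interior and boundary estimates for uniformly parabolic equations [20]. Interior estimates bound all derivatives at $y=R_d$. The boundary data in (8) are therefore smooth in $t$, and boundary estimates bound all derivatives near $\theta_d$. Interior estimates on cylinders of radius $1/(1+|y|)$ give polynomial bounds elsewhere. Since $(\mathcal L+\partial_yf)\partial_yu=0$, the Feynman–Kac formula yields
$$
|\partial_yu(y,t)|\le e^{KT}\sup_{s\ge t}|\partial_yu(\theta_d,s)|,\qquad y\le\theta_d. \tag{A1}
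$$

Only finitely many derivatives are used in Lemma 4, so $\varphi=(T'-t)_+^m$ is admissible for large $m$. For this observable, set $A=0$ and fix $t<T'$. Let $h=\varphi(t)/|\varphi'(t)|\le T'/m\le1$.

At all times $s\ge t$ we have $0\le u\le c\varphi(t)$, with $c$ independent of $m$. By the interior estimate, the boundary data $u(R_d,s)+\varphi(s)$ have derivative at most $c|\varphi'(t)|$. The boundary gradient estimate on $[\theta_d-\sqrt h,\theta_d]\times[t,t+h]$ gives
$$
|\partial_yu(\theta_d,t)|\le c\,h^{-1/2}\big(\varphi(t)+h|\varphi'(t)|\big)\le c\,m^{-1/2}|\varphi'(t)| .
$$
By (A1), with horizon $T'$, this bound extends to all $y\le\theta_d$. For $0\le x\le2\epsilon+2b$ we have
$$
\partial_yu(\theta_d+x,t)=2\partial_yu(\theta_d,t)-\partial_yu(\theta_d-x,t)+O_m(x^2).
$$
This gives the bound used in Lemma 4.

## Appendix B: Tail of the filter

Let $\bar C$ be the odd function equal to $C((s,\infty))$ for $s>0$. By (11) it is square integrable, and its Fourier transform is $(1-S)/(i\omega)$. Thus $\hat G$ is this transform multiplied by $1/(1+\sqrt S)$, and $G\in L^2$.

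Condition (11) also gives
$$
|S(\omega+v)-S(\omega)|\le\int\min(2,|vt|)\,|C|(dt)\le c|v|^{1/2}.
$$
The bounded factor $1/(1+\sqrt S)$ is therefore Hölder continuous with exponent $1/4$. For $0\le v\le2/L$, Plancherel's theorem gives
$$
\int|e^{ivs}-1|^2G(s)^2ds\le c\sqrt v+c\int\min(1,v^2s^2)\,\bar C(s)^2ds\le c\Big(L^{-1/2}+\int_{\sqrt L}^\infty w(s)^2\frac{ds}s\Big).
$$
For $|s|\ge L$, the average of $|e^{ivs}-1|^2$ over $0\le v\le2/L$ is at least $1$. This proves (12).
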